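# A sharp threshold for mean-field inference of the origin of an epidemic on sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the dynamic message-passing (DMP) estimator of the origin of a susceptible-infected-recovered epidemic. This estimator replaces the likelihood of a snapshot by a product of single-node marginals. The network is a configuration model on $N$ nodes with bounded degrees, all at least three. The rates and the observation time are known, a fixed fraction of the nodes is observed, and the outbreak has size $N^{\gamma}$ with $0<\gamma<1$. We find an explicit threshold $\gamma_c<1$. Below it, the estimate lies within bounded distance of the origin. Above it, unless the graph is regular, a positive fraction of all cases outranks the origin, and we compute the limit law of this fraction. The same holds with exact marginals, so the failure is due to the factorization. On fully observed regular graphs with one-step recovery, just above $\gamma_c$, the rank of the origin is subpolynomial above the Kesten–Stigum bound and polynomial below it, where the Jordan center still succeeds. Finally, we give a polynomial-time estimator that stays within bounded distance of the origin for every $\gamma<1$.

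## I. Introduction

Tracing an outbreak to its first case from one snapshot requires a likelihood that is difficult to compute. Lokhov, Mézard, Ohta and Zdeborová [1] proposed to replace it by a product of marginals, obtained by dynamic message passing. They named two possible defects of the method: the error of the marginals on graphs with loops, and the factorization. In their experiments DMP beat the centrality measures, with one exception. On 4-regular graphs with one-step recovery, the Jordan center did better for transmission probabilities $0.3<\lambda<0.58$.

Rigorous work has concerned other estimators. Rumor centrality and the Jordan center have been analyzed on trees [2,3]. For one-step recovery there are results on Erdős–Rényi graphs of at least logarithmic degree [4], and on sparse graphs during $o(\ln N)$ steps [5]. Factorized likelihoods, including those with simulated marginals [6], have been compared numerically with belief propagation [7,8], and were found to be overconfident in [8]. We know of no earlier asymptotic analysis of them.

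In this paper we determine when the factorized likelihood finds the origin, on random graphs with bounded degrees at least three and with known rates and observation time. Let $b$ be the mean excess degree and $\mu$ the recovery probability. The outbreak grows by a factor $\rho=(1-\lambda)(1-\mu)+b\lambda$ per step. The critical outbreak size is $N^{\gamma_c}$, where

$$\gamma_c=\frac{\rho\ln\rho}{b\lambda\ln b}<1. \tag{1}$$

At this size a typical transmission chain is as long as a typical distance in the network. For smaller outbreaks the origin has bounded rank. For larger ones on non-regular graphs, the score of a typical candidate only measures how well it predicts the *number* of cases, and the rank of the origin is proportional to that number (Theorem 1).

On regular graphs all candidates predict nearly the same number of cases, and a finer effect decides. With one-step recovery and complete observation, just above $\gamma_c$, the outcome depends on whether $b\lambda^2$ exceeds one (Theorem 2). This is the Kesten–Stigum condition [9]. For degree four, DMP fails and the Jordan center succeeds when $1/3<\lambda<1/\sqrt3\approx0.577$.

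The origin itself is not lost at $\gamma_c$. A discounted betweenness centrality locates it for every $\gamma<1$ (Theorem 3). Betweenness was used for source and root finding in [10,11], and discounting by length goes back to Katz.

Our proofs adapt the counting of non-backtracking walks from [12–14], the ball-growing argument of [15], and the branching martingales of [16].

## II. SIR model and message-passing marginals

### A. Spreading model

Fix a degree distribution $(p_k)$ on $\{3,\dots,\Delta\}$. The graph $G$ has $Np_k+O(1)$ nodes of each degree $k$ in its support, and its $n$ half-edges are paired uniformly at random. Put $b=\sum k(k-1)p_k/\sum kp_k$ and $L=\log_bN$.

Fix $0<\lambda<1$ and $0\le\mu\le1$. A uniformly chosen node $o$ is infected at time zero. At each step, an infected node transmits along each edge with probability $\lambda$ and then recovers with probability $\mu$. Set

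$$q=(1-\lambda)(1-\mu),\qquad \rho=q+b\lambda,\qquad \alpha=b\lambda/\rho,$$

and assume $\rho>1$. The snapshot is taken at a time $t$ such that $\rho^t=N^{\gamma+o(1)}$, with $0<\gamma<1$. We write $\varepsilon=\rho^t/N$. Note that $\alpha t=(\gamma/\gamma_c+o(1))L$. Strict convexity of $x\ln x$, at the points $0,1,b$ with weights $1-q-\lambda,q,\lambda$, gives $\gamma_c<1$.

Let $x_v\in\{S,I,R\}$ be the state of $v$ at time $t$. A *case* is a node in state $I$ or $R$. The set of cases is $\mathcal K$, and $K=|\mathcal K|$. Each node belongs to the observed set $\mathcal O$ independently, with a fixed probability $p\in(0,1]$. The outbreak is *major* if $K\ge\ln N$.

We construct the process by giving each node a geometric infectious period and each directed edge a geometric clock. The *delay* of an edge is its clock if that falls within the period of its tail, and is infinite otherwise. It equals $s$ with probability $\lambda q^{s-1}$. Delays with different tails are independent, and infection times are shortest total delays from $o$.

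Let $f_\ell(s)$ be the probability that $\ell$ independent delays sum to $s$. For $\ell\ge1$,

$$b^\ell f_\ell(s)=b\lambda\rho^{s-1}\,\mathbb P\big(\mathrm{Bin}(s-1,\alpha)=\ell-1\big). \tag{2}$$

Let $w_\ell^X$ be the probability that the end of an isolated chain of length $\ell$ is in state $X\in\{I,R\}$ at time $t$. Thus $w_\ell^I=\sum_{s\le t}f_\ell(s)(1-\mu)^{t-s}$ and $w_\ell:=w^I_\ell+w^R_\ell=\sum_{s\le t}f_\ell(s)$. We set $w_\ell=1$ for $\ell<0$, and ignore $R$ when $\mu=0$.

By (2), $M_X=\sum_{\ell\ge1}b^\ell w_\ell^X$ and $M=M_I+M_R$ are of order $\rho^t$. Moreover, for each $\eta>0$,

$$\sum_{|\ell-\alpha t|>\eta L}b^\ell w_\ell\le N^{-c}\rho^t. \tag{3}$$

Here $c$ and $C$ denote positive constants that may change between lines. We write $x\lesssim y$ for $x\le N^{o(1)}y$, $O_P$ for boundedness in probability, and "whp" for "with probability tending to one".

### B. Marginals as sums over walks

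Let $P_X^v(i)$ denote either the DMP marginal or the exact marginal of $x_v=X$ when the origin is $i$. Everything below holds for both choices. Put $P^v=P_I^v+P_R^v$.

The DMP equations are local, and they are exact on trees for any initial condition [1]. Their output is therefore the exact marginal on the universal cover of $G$, with every copy of $i$ infected at time zero.

A *walk* is always non-backtracking, and a *path* is a self-avoiding walk. Let $A_\ell(i,v)$ count the walks of length $\ell$ from $i$ to $v$, and put

$$m_X^v(i)=\sum_\ell A_\ell(i,v)w^X_\ell,\qquad m^v=m_I^v+m_R^v .$$

A *detour* of a path $\omega$ is a walk that starts and ends on $\omega$ and whose last edge is not in $\omega$.

**Lemma 1.** *For $X\in\{I,R\}$,*

$$\sum_{\omega}w^X_{|\omega|}\Big(1-\sum_{\beta}w_{|\beta|-1}\Big)_+\le P_X^v(i)\le m_X^v(i),$$

*where $\omega$ runs over the paths from $i$ to $v$ and $\beta$ over the detours of $\omega$. Also, $P_X^v(i)\ge e^{-Ct^2}w^X_{|\omega|}$ for each such path.*

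*Proof.* Work on $G$ for exact marginals and on the cover for DMP. The upper bound is a union bound over the route that infects $v$.

For the lower bound, consider the event that $\omega$ alone puts $v$ in state $X$ and no other route reaches $v$ by time $t$. These events are disjoint. Another route has a last stretch outside $\omega$, which projects to a detour $\beta$. All delays of that stretch except possibly the first are independent of the variables on $\omega$. A union bound over $\beta$ gives the inequality.

For the last claim, require the clocks of all other edges pointing into $\omega$ to exceed $t$. There are at most $\Delta(t+1)$ of them. ∎

### C. Walks and branching on the random graph

The four lemmas of this subsection are proved in Appendices A and B. Whp every ball of radius $\ln N/(5\ln\Delta)$ contains at most one cycle. Expectations over $G$ are restricted to this event. The *number of cycles* of a connected graph means edges minus nodes plus one.

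**Lemma 2.** *Consider families of a fixed number of walks with prescribed lengths $O(\ln N)$. The first starts at a given node, and each later one at a node already visited. The expected number of families whose union has at most $e$ edges and at least $s$ cycles is $\lesssim b^eN^{-s}$.*

*A given rooted tree with boundedly many leaves and $e=O(\ln N)$ edges has, in expectation, $O(b^e)$ copies at the root of the cover. Whp, for all $i,v$ and $\ell=O(\ln N)$,*

$$\sum_uA_\ell(i,u)\lesssim b^\ell,\qquad A_\ell(i,v)\lesssim1+b^\ell/N. \tag{4}$$

A detour closes a cycle. Lemmas 1 and 2 therefore give

$$\mathbb E\sum_v\big(m^v(i)-P^v(i)\big)\lesssim\varepsilon\rho^t. \tag{5}$$

We identify half-edges with directed edges, and let $A_\ell(e,v)$ count walks that begin with $e$. Let $r$ be a small constant multiple of $L$, rounded down. Define

$$Y_e=b^{-r}\sum_vA_{r+1}(e,v),\qquad Y_v=\sum_{e\text{ leaving }v}Y_e,\qquad \pi_v=Y_v/n .$$

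The number $Y_v$ measures the size of the neighborhood of $v$. Lemma 2 gives $\mathbb EY_v^2=O(1)$.

**Lemma 3.** *Fix $\delta>0$ and take $r/L$ small enough. For $\ell=O(\ln N)$,*

$$\mathbb E\Big|\sum_vA_\ell(e,v)-b^{\ell-1}Y_e\Big|\le N^{-c}b^\ell\quad\text{if }\ell\ge\delta L, \tag{6}$$

$$\mathbb E\sum_v\big|A_\ell(e,v)-b^{\ell-1}Y_e\pi_v\big|\le N^{-c}b^\ell\quad\text{if }\ell\ge(1+\delta)L. \tag{7}$$

Now run the epidemic on the cover rooted at $o$, starting from the root alone. A vertex $u$ has depth $|u|$ and infection time $T_u$, and is a *particle* if $T_u\le t$. Process the particles in order of time. Call one a *ghost* if its parent is a ghost, or if it lands on a node of $G$ already taken by a non-ghost. The non-ghosts form the transmission tree of the epidemic on $G$.

A subtree spanned by several particles can be built one leg at a time. A leg of length $\ell$ is traversed by time $t$ with conditional probability at most $w_{\ell-1}$, and $\sum b^\ell w_{\ell-1}=O(\rho^t)$. Consider $J$ particles with their ancestral walks, together with boundedly many further walks of total length at most $e$. For fixed $J$, Lemma 2 gives

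$$\mathbb E\,\#\{\text{such families with at least }s\text{ cycles}\}\lesssim\rho^{Jt}b^eN^{-s}. \tag{8}$$

For $0<\theta\le1$ with $\rho_\theta:=q+\theta b\lambda>1$, put

$$F_u=\sum_{\text{particles }z\succeq u}\theta^{|z|-|u|},\qquad M_\theta=\sum_{\ell\ge1}(\theta b)^\ell w_\ell,\qquad \varphi(y)=\frac{\lambda}{y-q}.$$

Here $z\succeq u$ means that $z$ is $u$ or a descendant of $u$. The function $\varphi(y)$ is the mean of $y^{-\text{delay}}$, and $\theta b\varphi(\rho_\theta)=1$. On the Galton–Watson tree that is the local limit of $G$, define

$$Y=\lim_kb^{1-k}\#\{z:|z|=k\},\qquad W_u^\theta=\lim_k\,b\!\!\sum_{z\succeq u,\,|z|=k}\!\!\theta^k\rho_\theta^{-T_z},\qquad W=W^1_o .$$

**Lemma 4.**

(a) $\mathbb E\sum_{\text{ghosts }u}\theta^{|u|}\lesssim\varepsilon\rho_\theta^t$.

(b) *For each fixed integer $j\ge1$,* $\ \mathbb E\sum_{|u|=k}F_u^j\le C\,[b\varphi(\rho_\theta^j)]^k\rho_\theta^{jt}$.

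(c) *Jointly with any fixed neighborhood of the root, $Y_o$ and the variables $b\theta^{|u|}F_u/M_\theta$ converge in law to $Y$ and $W_u^\theta$. Almost surely, $W_u^\theta>0$ exactly when $u$ has infinitely many infected descendants.*

In particular $(Y_o,bK/M)$ converges to $(Y,W)$, and a major outbreak corresponds to $W>0$. For $\theta=1$ and $j=2$, the ratio in (b) is $\kappa=b\varphi(\rho^2)<1$.

**Lemma 5.** *If $\gamma>\gamma_c$, then whp any two distinct cases are joined by paths of lengths $t-1$ and $t$.*

## III. Inference of the origin and main results

The estimator of [1] minimizes the energy

$$E(i)=-\sum_{v\in\mathcal O}\ln P^v_{x_v}(i).$$

Let $\mathrm{rk}$ be the number of cases $i\ne o$ with $E(i)\le E(o)$. All three theorems are conditional on a major outbreak. A set of nodes is *within bounded distance* of $o$ if its largest distance to $o$ is $O_P(1)$.

**Theorem 1.** *In the model of Sec. II A, with DMP or exact marginals, the following hold.*

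(a) *If $\gamma<\gamma_c$, all nodes $i$ with $E(i)\le E(o)$ are within bounded distance of $o$. Hence $\mathrm{rk}=O_P(1)$.*

(b) *If $\gamma>\gamma_c$ and the degree distribution is not a point mass, then $\mathrm{rk}/K$ converges in law to*

$$\chi\,\nu\{y:\ y-W\ln y<Y-W\ln Y\},$$

*conditioned on $W>0$. Here $\nu$ is the size-biased law of $Y$, and $\chi=1$ for $\mu<1$, while $\chi=1-p+p/\rho$ for $\mu=1$. The limit is almost surely positive.*

A *Jordan center* minimizes the eccentricity in the subgraph induced by the cases.

**Theorem 2.** *Let $G$ be $(b+1)$-regular, $\mu=1$, $p=1$ and $b\lambda>1$. There is $\delta_0=\delta_0(b,\lambda)>0$ such that, for $1<\gamma/\gamma_c<1+\delta_0$, the following hold.*

(a) *If $b\lambda^2>1$, then $\mathrm{rk}\le N^{o(1)}$ whp.*

(b) *If $b\lambda^2<1$, then $\mathrm{rk}\ge N^{a-o(1)}$ whp, where $a=(\gamma/\gamma_c-1)\ln\rho/\ln(1/\lambda)>0$. The Jordan centers are within bounded distance of $o$.*

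Our alternative estimator uses $h=\lceil\sqrt{\ln N}\rceil$ and $\theta=(\sqrt\rho-q)/(b\lambda)\in(0,1)$.

1. Let $G_h$ be the subgraph induced by the nodes within distance $h$ of an observed case.
2. For each pair of observed cases connected in $G_h$, select a shortest path in $G_h$ and give it weight $\theta^{\text{length}}$.
3. Let $B(i)$ be the total weight of the selected paths containing $i$, and output a maximizer of $B$.

This takes $K^2N^{o(1)}$ operations and does not use $t$.

**Theorem 3.** *In the model of Sec. II A, for every $0<\gamma<1$, the maximizers of $B$ are within bounded distance of $o$.*

## IV. Performance of the estimators

We first treat the susceptible nodes, which contribute $H(i)=-\sum_{v\in\mathcal O\setminus\mathcal K}\ln P_S^v(i)\ge0$ to the energy. By (4),

$$\sum_vm^v(i)^2\lesssim\sum_\ell b^\ell w_\ell^2(1+b^\ell/N)\le N^{-c}\rho^t .$$

The last step uses (3), $w_\ell\le Mb^{-\ell}$ and $b^\alpha>\rho$.

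For $v\ne i$ we have $P_S^v(i)\ge(1-\lambda)^{\Delta t}$, so $|\ln P_S^v+P^v|\le Ct(P^v)^2$. Cauchy–Schwarz gives $\sum_{v\in\mathcal K}P^v(i)\le N^{-c}\rho^t$. Thus whp, for all cases $i$,

$$H(i)=\sum_{v\in\mathcal O}P^v(i)+O(N^{-c}\rho^t). \tag{9}$$

### A. Below the threshold: proof of Theorem 1(a)

Let $\omega_v$ be the transmission path of a case $v$, and let $\ell_v$ be its length. Put

$$M_*=\max_\ell b^\ell w_\ell,\qquad g(i,v)=\sum_{\ell\le t}A_\ell(i,v)b^{-\ell}.$$

Then $P_X^v(i)\le M_*g(i,v)$. By (4), $g(i,v)\lesssim b^{-\min(d(i,v),L)}$.

*Energy of the origin.* Consider the probability distribution $b^\ell w_\ell^X/M$ on pairs $(\ell,X)$. If $q>0$, then by (2) the variance of $\ell$ is $O(t)$, and its largest atom $M_*/M$ is $O(t^{-1/2})$. If $q=0$, the variance is $O(1)$. In both cases the entropy is at most $\ln(M/M_*)+O(1)$. Taking expectations over particles, we get

$$\sum_{v\in\mathcal K}\ln\frac{M_*}{b^{\ell_v}w_{\ell_v}^{x_v}}=O_P(\rho^t),$$

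where all terms are nonnegative.

By Lemmas 1 and 2, $P^v_{x_v}(o)\ge w_{\ell_v}^{x_v}/2$ for all but $\lesssim\varepsilon\rho^t$ cases. For the others we lose at most a factor $e^{Ct^2}$. Also $H(o)=O_P(\rho^t)$ by (9). Hence, uniformly over all nodes $i$,

$$E(i)-E(o)\ge-\sum_{v\in\mathcal K\cap\mathcal O}\ln\big(b^{\ell_v}g(i,v)\big)-O_P(\rho^t). \tag{10}$$

Choose $\eta>0$ with $\gamma/\gamma_c<1-10\eta$. Call a case *typical* if $\ell_v\le(1-9\eta)L$ and $\omega_v$ has no detour of length at most $(1-\eta)L$. Then $\omega_v$ is the only walk from $o$ to $v$ of length at most $(1-\eta)L$.

By (3) and (8), at most $N^{-c}\rho^t$ cases are atypical. Each contributes at least $-C\ln N$ to (10), so we may discard them. Write $D=d(o,i)$.

*Candidates with $D\le\eta L$.* Fix a geodesic from $o$ to $i$, and let $k_v$ be the length of its common initial segment with $\omega_v$. Take any walk from $i$ to a typical $v$ of length at most $(1-2\eta)L$. Prefixing the geodesic and cancelling backtracks must give $\omega_v$. So this walk is unique, and its length is $\ell_v+D-2k_v$. Longer walks are bounded by (4). We obtain

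$$b^{\ell_v}g(i,v)\le2b^{2k_v-D}.$$

By Lemma 4(b,c), we can fix $k_0$ so that, with probability as close to one as we wish, no vertex of depth $k_0$ is an ancestor of more than a tenth of the observed cases. Then $k_v<k_0$ for nine tenths of them, and $k_v\le D$ for the rest. For $D\ge10k_0$, the right side of (10) is at least

$$\tfrac12D\,|\mathcal K\cap\mathcal O|\ln b-O_P(\rho^t).$$

This is positive once $D$ exceeds a bound that is $O_P(1)$.

*Candidates with $D>\eta L$.* Call a typical case $v$ *close to $i$* if $d(i,v)<\ell_v+\eta L/2$. Every other typical observed case contributes at least $(\eta/2-o(1))\ln N$ to (10). It suffices to show that each $i$ has $o(\rho^t)$ close cases, uniformly in $i$.

Let $k_1=\lfloor\eta L/4\rfloor$. By the triangle inequality, a geodesic from $i$ to a close case avoids the ball of radius $k_1$ about $o$. Take $J$ cases close to the same $i$, with distinct ancestors at depth $k_1$. The first $k_1$ steps of their transmission paths form a connected graph. The remaining steps, together with geodesics to $i$, form a second connected graph. The two graphs share $J$ nodes and no edge, so their union has at least $J-1$ cycles.

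By (8), the expected number of such $J$-tuples, over all $i$, is

$$\lesssim\rho^{Jt}N^{J(1-8\eta)}N^{1-J}=\rho^{Jt}N^{1-8\eta J}.$$

This is $o(\rho^{Jt})$ for a large fixed $J$. On the other hand, by Lemma 4(b), every vertex of depth $k_1$ has $o(\rho^t)$ descendant particles. A node $i$ with $\zeta\rho^t$ close cases, for fixed $\zeta>0$, would thus produce at least $(\zeta\rho^t/2)^J$ tuples. Whp there is no such node. ∎

### B. Above the threshold: proof of Theorem 1(b)

*The marginals factorize.* Set $Q_X^v(i)=Y_i\pi_vM_X/b$. Since $\gamma>\gamma_c$, the lengths that matter in (3) satisfy the condition in (7). Together with (5), this gives

$$\mathbb E\sum_{v,X}\big|P_X^v(i)-Q_X^v(i)\big|\le N^{-c}\rho^t. \tag{11}$$

The same holds with $m$ in place of $P$.

Call $(i,v)$ *bad* if $|P_X^v(i)/Q_X^v(i)-1|>N^{-c/2}$ for some $X\in\{I,R\}$. Then (11) implies

$$\mathbb E\sum_{(i,v)\text{ bad}}\pi_i\pi_v\le CN^{-c/2},\qquad \mathbb E\sum_{v:\,(o,v)\text{ bad}}m^v(o)\le CN^{-c/2}\rho^t. \tag{12}$$

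Given $G$, the expected number of particles on $v$ is $m^v(o)$. So at most $N^{-c'}\rho^t$ cases are bad for $o$, for some $c'>0$.

We next count bad pairs of cases. Let $k$ be a small constant multiple of $L$. By Lemma 4(b), the pairs of particles with a common ancestor at depth $k$ number $O_P(\kappa^k\rho^{2t})$. Given $G$, the expected number of other pairs lying on $(i,v)$ is at most

$$m^i(o)\sum_\ell A_\ell(o,v)w_{\ell-k}.$$

By (3) and (7), the second factor differs from $b^{k-1}Y_o\pi_vM$ by a vector of expected $\ell^1$ norm at most $b^kN^{-c}\rho^t$. We approximate the first factor by (11) and then use (12). For $k/L$ small enough, the number of bad pairs of cases is at most $N^{-c'}\rho^{2t}$ whp. Hence, for some $c''>0$, all but $o(\rho^t)$ cases $i$ have at most $N^{-c''}\rho^t$ bad partners among the cases.

*The energy.* If $\mu=1$, a candidate observed in state $I$ has infinite energy, and we set such candidates aside. For every other case $i$, Lemmas 1 and 5 give $|\ln P^v_{x_v}(i)|\le Ct^2$ for all observed cases $v$. Also $|\ln Q_X^v(i)|=O(\ln N)$. The bad partners therefore change the energy by only $o(\rho^t)$.

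We have $\sum_{v\in\mathcal O}\pi_v\to p$ in probability. By (9) and (11), $H(i)=(p+o(1))Y_iM/b+o(\rho^t)$ for the cases outside a set of $o(N)$ nodes determined by $G$. This set has $\pi$-mass $o(1)$ by Cauchy–Schwarz, so it contains $o(\rho^t)$ cases. Whp it does not contain $o$.

Thus, for $i=o$ and for all but $o(\rho^t)$ of the remaining cases,

$$E(i)=E_0+\frac{pM}{b}\Big(Y_i-\frac{bK}{M}\ln Y_i+o(1)\Big). \tag{13}$$

Here $E_0$ does not depend on $i$, and the error is uniform for $Y_i$ in compact subsets of $(0,\infty)$.

*The limit law.* For a supercritical Galton–Watson process with bounded, non-constant offspring, the martingale limit has a strictly positive density on $(0,\infty)$ [17]. Here extinction is impossible, so $Y$ and $\nu$ are given by such densities.

Fix an interval $\mathcal I$. The neighborhoods of two uniform nodes are asymptotically independent Galton–Watson trees, so $\sum_v\pi_v1\{Y_v\in\mathcal I\}\to\nu(\mathcal I)$ in probability.

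Now count the particles on nodes with $Y_v\in\mathcal I$, conditioning on $G$ and on the delays down to a fixed depth $k$. By (3) and (7), the conditional mean is $\nu(\mathcal I)$ times that of the total count, up to $o(\rho^t)$. By Lemma 4(b), both conditional variances have mean $O(\kappa^k\rho^{2t})$. Letting $k$ grow shows that the empirical law of $(Y_i)_{i\in\mathcal K}$ converges to $\nu$.

For $\mu=1$, the same argument at time $t-1$ applies to the recovered cases, which form a fraction $1/\rho$ of all cases. This gives the factor $\chi$. The stated convergence now follows from (13) and Lemma 4(c).

*Positivity.* The function $y-W\ln y$ has its unique minimum at $y=W$. Since $\nu$ has full support, it remains to prove that $Y\ne W$ almost surely on $\{W>0\}$.

Condition on the tree and the delays down to depth $k$. Then

$$W-Y=\sum_{|u|=k}\big(\rho^{-T_u}W^{(u)}-b^{-k}Y^{(u)}\big),$$

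where the pairs $(W^{(u)},Y^{(u)})$ are independent and identically distributed. The variable $Y^{(u)}$ is a function of the subtree at $u$, while $W^{(u)}$ depends nontrivially on its delays. So each summand with $T_u<\infty$ has largest atom at most $1-c$.

By the Kolmogorov–Rogozin inequality [18], a sum of independent variables, $j$ of which have this property, has largest atom $O(j^{-1/2})$. On survival, $j\to\infty$ as $k\to\infty$. ∎

### C. Regular graphs: proof of Theorem 2

Now $\rho=b\lambda$, $w_\ell^I=\lambda^t1\{\ell=t\}$ and $w_\ell^R=\lambda^\ell1\{\ell<t\}$. Let $X(\ell)$ be the state of a particle of depth $\ell$, and put $\Gamma=b^t/N=N^{\gamma/\gamma_c-1+o(1)}$.

We first fix a small $\eta\le1/100$ and then take $\delta_0$ much smaller. In errors of the form $N^{-c}\rho^t$, the constant $c$ does not depend on $\delta_0$. Such errors are therefore negligible against $\rho^t\Gamma^{-C}$.

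Let $\Pi_\ell$, $0\le\ell\le t$, be independent Poisson variables with means $N^{-1}\sum_vA_\ell(o,v)$. These means are deterministic on a regular graph. Define

$$U_X=\sum_\ell w_\ell^X\Pi_\ell,\qquad \bar m_X=\mathbb EU_X,\qquad S(i)=\sum_{v\in\mathcal K}\ln\frac{P^v_{x_v}(i)}{\bar m_{x_v}} .$$

For every $i$, $\bar m_X$ is the average of $m_X^v(i)$ over $v$. It is of order $\varepsilon$, and $\mathbb P(U_X<\bar m_X/2)\le Ce^{-c\Gamma}$.

*Step 1: susceptible nodes carry no signal.* By (4), detours longer than $\eta L$ contribute $\lesssim\lambda^{\eta L}+\varepsilon$ to the inner sum in Lemma 1. Consider next the walks from $i$ that intersect themselves or have a shorter detour. By (8), their weights $w_{|\omega|}$, summed also over all particles $i$, have total mean $\lesssim N^\eta\varepsilon\rho^t$.

Hence $\sum_v(m^v(i)-P^v(i))\le N^{-c}\rho^t$ for all cases $i$ simultaneously. By (9), for all cases,

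$$E(i)=E_0-S(i)+O(N^{-c}\rho^t). \tag{14}$$

*Step 2: scores near the origin.* Let $k_1=\lfloor\eta L\rfloor$, and let $\mathcal U$ be the set of particles of depth $k_1$. With $\ln_*y=\ln\max(y,1/N)$, put

$$\Psi_X(d)=\mathbb E\ln_*\frac{U_X+w_d^X}{\bar m_X},\qquad w_\infty^X=0 .$$

Appendix C proves that whp, for every case $j$ of depth at most $C\delta_0L$,

$$S(j)=\sum_{u\in\mathcal U}\sum_{\ell=k_1}^t\rho^{\ell-k_1}\,\Psi_{X(\ell)}\big(\ell-k_1+d(j,u)\big)+O(N^{-c}\rho^t). \tag{15}$$

*Step 3: the case $b\lambda^2<1$.* Subtract $\Psi_X(\infty)$ from each $\Psi_X$ in (15). This shifts all scores equally and makes every term nonnegative. Let $\ell_*$ be the largest integer with $\lambda^{\ell_*}\ge\varepsilon$. Then

$$\Psi_X(d)-\Psi_X(\infty)\le\ln(1+C\lambda^{d-\ell_*})+e^{-c\Gamma},\qquad \Psi_R(\ell_*)-\Psi_R(\infty)\ge c .$$

Since $\rho>1$ and $\rho\lambda<1$, the shifted score of the origin is $O_P(\rho^{\ell_*})$.

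Take a case $j$ of depth $k=t-1-\ell_*=\log_{1/\lambda}\Gamma+O(1)$, and let $Z_j$ count its descendants in $\mathcal U$. Keeping only these descendants and the term $\ell=t-1$ shows that its shifted score is at least

$$c\,Z_j\rho^{k-k_1}\rho^{\ell_*}-o(\rho^{\ell_*}).$$

Given depth $k$, the variables $Z_j\rho^{k-k_1}$ are independent and identically distributed. They converge in law to a Galton–Watson martingale limit, which is unbounded [17]. A positive fraction of them therefore exceeds any given constant. There are $\rho^kN^{o(1)}$ cases of depth $k$, so $\mathrm{rk}\ge N^{a-o(1)}$.

The condition $b\lambda^2<1$ means that $\gamma_c<1/2$, so we may assume $\gamma<1/2$. By (8) with $J=2$, the cases whp induce exactly the transmission tree. In a major outbreak, some vertex $z$ of depth $O_P(1)$ has two children with descendants at depth $t$. A case $i$ then has eccentricity at least $d(i,z)+t-|z|$, whereas $o$ has eccentricity $t$. Every Jordan center is thus within distance $2|z|$ of $o$. This proves (b).

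*Step 4: the case $b\lambda^2>1$.* Size-biasing a Poisson variable adds one to it. So (15) becomes

$$S(o)=|\mathcal U|\rho^{-k_1}\frac{bN}{b+1}\sum_X\mathbb E\Big[U_X\ln_*\frac{U_X}{\bar m_X}\Big]+O(N^{-c}\rho^t).$$

The term $X=R$ is nonnegative by Jensen's inequality. The term $X=I$ equals $\lambda^t\,\mathbb E[\Pi_t\ln(\Pi_t/\mathbb E\Pi_t)]\sim\lambda^t/2$. Since $N\lambda^t=\rho^t/\Gamma$, whp

$$S(o)\ge N\lambda^t/\ln N. \tag{16}$$

To bound the other scores, put $a_i^X(v)=m_X^v(i)/\bar m_X-1$. This vector has mean zero and entries at least $-1$, and $S(i)\le\sum_{v\in\mathcal K}a_i^{x_v}(v)$.

Friedman's theorem [12] states that whp all nontrivial adjacency eigenvalues have modulus at most $2\sqrt b+o(1)$. The recursion $A_{\ell+1}=A_1A_\ell-bA_{\ell-1}$, valid for $\ell\ge2$, then gives $\|A_\ell\|\lesssim b^{\ell/2}$ on mean-zero vectors. The same holds for the matrix $A_\ell(e,v)$. Indeed $A_{\ell+1}(e,\cdot)=A_\ell(y,\cdot)-A_\ell(\bar e,\cdot)$, where $y$ is the head of $e$ and $\bar e$ is its reversal.

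Define

$$\psi_k(e,i)=\sum_{\ell=k}^t\lambda^{\ell-k}\sum_vA_{\ell-k+1}(e,v)\,a_i^{X(\ell)}(v).$$

This is the expected contribution of a particle of depth $k$ that arrived through $e$, together with its descendants. With $\sigma=\lambda\sqrt b>1$, we have

$$\|a^X\|\lesssim\sigma^t/\varepsilon,\qquad \|\psi_k\|\lesssim\sigma^{2t-k}/\varepsilon=\sigma^{-k}N\lambda^t,\qquad \psi_k(e,i)\ge-C\rho^{t-k}.$$

Let $V_k(i)$ be the sum of $a_i^R$ over the cases of depth less than $k$, plus the sum of $\psi_k(\cdot,i)$ over the edges that infect cases at depth $k$. Then $S(i)\le V_t(i)$, and

$$V_{k+1}(i)-V_k(i)=\sum_e\big(1\{e\text{ transmits}\}-\lambda\big)\psi_{k+1}(e,i)-\sum_{e\text{ creates a ghost}}\psi_{k+1}(e,i).$$

Here $e$ runs over the forward edges from cases of depth $k$, which are distinct directed edges of $G$.

By Hoeffding's inequality, the first sum is $\lesssim\sigma^{-k}N\lambda^t$ for all $i$ and $k$. The ghost terms raise $V$ by at most $C\rho^{t-k}$ each. By Lemma 4(a), their total is $\lesssim\varepsilon\rho^t$.

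For any fixed small $\zeta>0$ and $k=\lfloor\zeta L\rfloor$, it follows that $S(i)\le V_k(i)+o(N\lambda^t/\ln N)$ for all $i$. As a vector indexed by $i$, $V_k$ has Euclidean norm $\lesssim N^\zeta N\lambda^t$. By (14) and (16), $\mathrm{rk}\lesssim N^{2\zeta}$. Since $\zeta$ is arbitrary, (a) follows. ∎

### D. Discounted betweenness: proof of Theorem 3

Here $\rho_\theta^2=\rho$. A path between cases splits into stretches of the transmission tree and *shortcuts*. A shortcut joins two cases, has no case in its interior, and is not a tree edge.

*Shortcuts on selected paths have length $O(h)$.* Suppose that one contains $J$ interior nodes spaced $2h+1$ apart. From each of them, follow a path of length at most $h$ toward an observed case, and stop at the first case met. These connections lie in $G_h$. The $J$ cases reached are distinct, because the selected path is shortest.

The connections, and the part of the shortcut between the chosen nodes, form a connected graph with $O(h)$ edges, none of them in the tree. Adding the $J$ transmission paths creates at least $J-1$ cycles. By (8), this has probability $\lesssim N\varepsilon^J$, which tends to zero for a large fixed $J$.

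*Paths with shortcuts have small weight.* Let $\Sigma_j$ be the total weight of all paths between cases with exactly $j$ shortcuts, each of length $O(h)$. Such a path has $j+1$ tree stretches. Reveal their pairs of endpoints one pair at a time, together with their ancestral lines, and sum the weights as in (8).

- If the last common ancestor of a pair is already revealed, each of the two new legs contributes $\lesssim\rho_\theta^t$.
- Otherwise, summing over the delay $s$ of the new leg that leads to this ancestor gives $\lesssim\sum_{s\le t}\rho^s\rho_\theta^{2(t-s)}$.

Either way the pair contributes $\lesssim\rho^t$. The shortcuts add $j$ cycles and $O(h)$ edges. Lemma 2 thus gives $\mathbb E\Sigma_j\lesssim\varepsilon^j\rho^t$ for each fixed $j$.

Choose $J$ so that $\Sigma_J\le N^{-3}$ whp. A selected path with at least $J$ shortcuts has an initial part counted in $\Sigma_J$, so its weight is at most $N^{-3}$. There are at most $N^2$ selected paths. Altogether, the selected paths with a shortcut have total weight $o(\rho^t)$.

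*Reduction to the tree.* Let $B_0$ be the score obtained by selecting the tree path for every pair of observed cases. All tree paths together have weight at most $\sum_uF_u^2=O_P(t\rho^t)$, by Lemma 4(b).

A tree path between observed cases leaves $G_h$ only if it has $h$ consecutive unobserved nodes. This has probability at most $2t(1-p)^h=o(1/t)$. Any other tree path that is not selected is replaced by a path with a shortcut and at least the same weight. Hence $\max_i|B(i)-B_0(i)|=o(\rho^t)$ in probability.

*The maximizer on the tree.* Summing over the highest vertex $z$ of a path through $u$ gives

$$B_0(u)\le\sum_{z\preceq u}\theta^{|u|-|z|}F_uF_z\le CF_u\max_zF_z .$$

Since $b\varphi(\rho_\theta^3)<1$, Lemma 4(b) with $j=3$ gives $\max_zF_z=O_P(\rho^{t/2})$. It also shows that $\rho^{-t/2}\max_{|u|\ge k}F_u\to0$ in probability as $k\to\infty$, uniformly in $N$.

In a major outbreak, some vertex $z$ of depth $O_P(1)$ has two children whose limits $W^\theta$ are positive. By Lemma 4(a,c) and the law of large numbers for the observed set, $B_0(z)/\rho^t$ is bounded away from zero in probability. The maximizers of $B$ therefore have depth $O_P(1)$. ∎

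## V. Conclusion

On the non-regular random graphs studied here, mean-field inference of the origin has a sharp threshold at outbreak size $N^{\gamma_c}$. The threshold does not depend on the fixed observed fraction $p$, which supports the robustness to missing data reported in [1]. Correcting the DMP marginals for loops cannot move it, since exact marginals behave in the same way. The loss comes from the factorization, and Theorem 3 shows that it can be avoided in polynomial time.

On regular graphs, Theorem 2 gives a mechanism for the exceptional range of [1], with nearly the same endpoints. Those simulations used $N=1000$ and an inferred observation time, so the agreement is suggestive and is not a consequence of the theorem.

We have not treated the critical value $\gamma=\gamma_c$, an unknown time $t$, or Erdős–Rényi and scale-free graphs. For DMP on regular graphs above $\gamma_c$, only the setting of Theorem 2 is covered. We do not claim that discounted betweenness attains the Bayes-optimal probability of exact recovery.

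## Appendix A: Counting walks

A ball of radius $h_0=\lfloor\ln N/(5\ln\Delta)\rfloor$ is exposed in $O(N^{1/5})$ pairings. It contains two cycles with probability $O(N^{-6/5})$. This justifies the event used in Sec. II C.

**Proof of Lemma 2.** The union of the walks has boundedly many leaves. If it has exactly $s$ cycles, it is a subdivision of a graph with $O(s+1)$ edges. There are therefore $(C\ln N)^{O(s+1)}$ possible rooted shapes.

Consider embedding a shape with $e$ edges. It has $e-s$ non-root nodes. A node of degree two can be chosen, with its half-edges, in $bn+O(1)$ ways. Each of the $O(s+1)$ other nodes can be chosen in $O(n)$ ways. Each edge contributes a probability $1/(n-O(\ln N))$. The expected number of embeddings is thus at most $C^{s+1}b^eN^{-s}$.

In a graph with at most one cycle, at most two walks have given endpoints and a given length. Cutting our walks into boundedly many pieces of length at most $h_0$ shows that one union carries $(\ln N)^{O(1)}$ families. Summing over $s$ proves the first claim. For the second, the injective copies number $O(b^e)$ in expectation, and the others contain a cycle.

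For (4), take $J$-th moments. The first claim gives $\mathbb E(\sum_uA_\ell(i,u))^J\lesssim b^{J\ell}$. Among $J$ walks with the same endpoints, each later walk that adds an edge also adds a cycle. Hence

$$\mathbb E\sum_vA_\ell(i,v)^J\lesssim\max_{s<J}b^{(s+1)\ell}N^{-s}\le b^\ell(1+b^\ell/N)^J .$$

Markov's inequality with arbitrarily large fixed $J$, and a union bound, give (4). ∎

**Proof of Lemma 3.** For (7), expose $r$ levels starting with $e$, and the ball of radius $r$ about $v$. Except with probability $O(\Delta^{2r}/N)$, these are disjoint trees. They then have $a=b^rY_e$ and $a'=b^rY_v$ free boundary half-edges, and $a,a'\ge2^r$.

Let $Z$ count the paths of length $\ell'=\ell-2r$ that join these two sets of half-edges through unexposed nodes. Any other walk counted by $A_\ell(e,v)$ forms a cycle, alone or with at most two walks of length at most $r+1$. The same is true of every such walk on the exceptional event. Summed over $v$, these walks have expected number $\lesssim b^{\ell+2r}/N$. The contribution of $b^{\ell-1}Y_e\pi_v$ on the exceptional event is also negligible, for $r/L$ small.

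Counting embeddings as above, the conditional mean of $Z$ is $x(1+O(N^{-1/2}))$, where

$$x=aa'b^{\ell'-1}/n=b^{\ell-1}Y_e\pi_v\ge N^{\delta/2}.$$

Pairs of paths with disjoint interiors contribute $x^2(1+O(N^{-1/2}))$ to $\mathbb EZ^2$. For any other distinct pair, the new edges of the second path form $j\ge1$ segments whose interiors avoid the first path. Given the first path, these contribute at most $(C\ln N)^{Cj}b^{\ell'}N^{-j}$. There is a further factor $a$ if the initial half-edge is new, and $a'$ if the final one is new. Both factors can occur only when $j\ge2$. Therefore

$$\operatorname{Var}Z\lesssim x+x^2\big(1/a+1/a'+N^{-1/2}\big)\le N^{-c}x^2 .$$

Cauchy–Schwarz and summation over $v$ give (7).

For (6), expose only the levels starting with $e$, and count continuations with a free end. Their conditional mean is $x(1+O(N^{-1/2}))$ with $x=b^{\ell-1}Y_e$. Given one continuation, those that meet it number $\lesssim x/a+x/N$ in expectation. The same variance argument applies. ∎

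**Proof of Lemma 5.** We have $t-1\ge(1+\delta)L$ for some $0<\delta<1$. Take $r/L$ small. By (8), whp the ball of radius $3r$ about every case is a tree. Any two distinct cases therefore have disjoint branches of depth $r$; if the cases are close, choose branches pointing away from each other. Each branch has at least $2^r$ free half-edges.

Fix two nodes with such branches, and let $\ell\in\{t-1,t\}$. Grow the branches level by level, keeping only new nodes, and keeping at most $N^{1/2+\delta/4}$ free half-edges on each. Only $o(N)$ nodes are ever used. By Azuma's inequality, each step multiplies the frontier by $b-o(1)$ before truncation, except with probability $e^{-N^c}$.

At depths $\lfloor(\ell-1)/2\rfloor$ and $\lceil(\ell-1)/2\rceil$, both frontiers have size of order $N^{1/2+\delta/4}$. They fail to be joined by an edge with probability at most $e^{-N^c}$. Such an edge completes a path of length $\ell$. A union bound over the pairs of nodes finishes the proof. ∎

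## Appendix B: The branching approximation

**Proof of Lemma 4.** (a) If $u$ is a ghost, some vertex on its ancestral line lies over the same node as a different particle. The line of $u$ and the leg leading to that particle form a cycle in $G$. Lemma 2 bounds the mean by $N^{-1+o(1)}\sum_\ell(\theta b)^\ell w_\ell\sum_{\ell'}b^{\ell'}w_{\ell'-1}\lesssim\varepsilon\rho_\theta^t$.

(b) Expand $F_u^j$ over the subtrees spanned by $j$ particles. By Lemma 2, each shape may be given the weight $b^{\text{edges}}$. We claim that, with remaining time $s\ge0$, the weighted sum below a vertex is at most $C\rho_\theta^{js}$.

For $j=1$, this is (2) with $\theta b$ in place of $b$. For $j\ge2$, split at the last common ancestor of the particles. Setting the delays that leave this ancestor to zero only increases the sum, and makes the branches independent. By induction the sum is at most

$$C\rho_\theta^{js}\sum_{k\ge0}\big[b\theta^j\varphi(\rho_\theta^j)\big]^k .$$

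The ratio is less than $\theta b\varphi(\rho_\theta)=1$, which proves the claim. Averaging over the line from the root to $u$ gives (b).

(c) Below the root, the sums defining $W_u^\theta$ are martingales. They are bounded in $L^2$ because $\kappa_\theta=b\theta^2\varphi(\rho_\theta^2)<1$. For an infected non-root vertex, the probability of a zero limit is less than one, and it is a fixed point of the generating function of the number of infected children. It is therefore the extinction probability.

Condition on $G$ and on the delays down to a fixed depth $k>|u|$. By (b), the conditional variance of $b\theta^{|u|}F_u/M_\theta$ has mean $O(\kappa_\theta^k)$. Since $o$ is uniform and the degrees are bounded, (6) applies to the half-edges at bounded distance from $o$. By (2) with $\theta b$ in place of $b$, lengths below $\delta L$ are negligible for small $\delta$. The conditional mean is thus

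$$\sum_{z\succeq u,\ |z|=k}\theta^k\rho_\theta^{-T_z}\sum_{e\text{ from }z\text{ to a child}}Y_e+o_P(1).$$

Whp the ball of radius $r+k+1$ can be coupled exactly with the Galton–Watson tree. Under this coupling $Y_o\to Y$. The displayed sum converges to the conditional mean of $W_u^\theta$ given the tree and the first $k$ levels of delays. Letting $k\to\infty$ proves (c). ∎

## Appendix C: Poisson approximation on regular graphs

We prove (15), with $\delta_0\le\eta\le1/100$. For a cover vertex $u$ of depth $k_1$ and $k_1\le\ell\le t+k_1$, let $n_{u,\ell}(v)$ count the descendants of $u$ at depth $\ell$ that lie over $v$. Unless $v$ is within distance $k_1$ of $o$, these counts determine $m_X^v(j)$ for $|j|\le k_1$. Indeed, each such descendant gives a walk of length $\ell-k_1+d(j,u)$ from $j$ to $v$.

*Claim.* For distinct $o,v,v'$, the counts for $v$ and $v'$ are within total variation distance $N^{-1/4}$ of independent Poisson variables with means $b^{\ell-k_1}/N$.

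To see this, expose the balls of radius $r_1=\lfloor L/3\rfloor$ about $v$ and $v'$. Except with probability $O(N^{-1/3})$, they are disjoint trees that avoid $o$. Then explore from $o$, breadth first and through new nodes only, to depth $t+k_1-r_1\le(2/3+2\eta)L$. A pairing at level $k$ with the boundary of either ball gives a walk of length $k+r_1$ to its center.

Compare these pairings with independent trials, one for each cover vertex and each ball, with success probability $b^{r_1}/N$. There are $\lesssim N^{2\eta}$ successes in expectation. The expected relative error in the success probabilities is $\lesssim N^{-1/3+2\eta}$, and so is the expected fraction of cover vertices omitted by the exploration. The coupling thus fails with probability $\lesssim N^{-1/3+4\eta}$. Replacing the Bernoulli trials by Poisson variables costs less than this.

A walk from $o$ to $v$ is missed by this count only in one of three situations:

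- its length is at most $r_1+k_1$;
- it meets the ball about $v'$;
- it forms a cycle, alone or with a walk from $o$ or $v$ of length at most $(2/3+2\eta)L+1$.

By Lemma 2 and the symmetry among the nodes, these have probability $\lesssim N^{-1/3+4\eta}$. Here we may use Lemma 2 with radius $h_0/2$, for which the excluded event has probability $O(N^{-3/5})$. The same applies to $v'$, and the claim follows.

Now put $G_{j,\ell}(v)=\ln_*(m^v_{X(\ell)}(j)/\bar m_{X(\ell)})$, which is $O(\ln N)$. Consider

$$\sum_vn_{u,\ell}(v)G_{j,\ell}(v).$$

Truncate its summands at $\pm N^{3\eta}$. By (4) this has no effect whp, and it has a negligible effect on the Poisson expectations. By the claim and Poisson size-biasing, the truncated sum has mean

$$b^{\ell-k_1}\Psi_{X(\ell)}\big(\ell-k_1+d(j,u)\big)+O(N^{3/4+3\eta})$$

and variance $O(N^{7/4+6\eta})$. By Chebyshev's inequality, whp it is within $N^{15/16}$ of its mean for all $O(N^{2\eta}t)$ triples $(j,u,\ell)$. For $\ell\ge(1-\eta)L$, the total error is at most $N^{-c}b^{\ell-k_1}$. Smaller depths contribute $O(N^{-c}\rho^t)$ to either side of (15).

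Multiply by $\lambda^{\ell-k_1}$ and sum over $u\in\mathcal U$ and $\ell$. This identifies the right side of (15), up to its error term, as the conditional mean, given $G$ and $\mathcal U$, of the sum of $G_{j,|z|}$ over all particles $z$. By Lemma 4(b), the conditional variance is $\lesssim\kappa^{k_1}\rho^{2t}$. For $\delta_0$ small, Chebyshev's inequality applies simultaneously to the $N^{O(\delta_0)}$ candidates $j$.

It remains to replace particles by cases and $m$ by $P$. Ghosts contribute $\lesssim\varepsilon\rho^t$. By the claim, the lower tail of $U_X$, and Step 1 of Sec. IV C, all but $N^{1-c}$ nodes $v$ satisfy

$$m_X^v(j)\ge\bar m_X/2\quad\text{and}\quad m_X^v(j)-P_X^v(j)\le N^{-c}\varepsilon$$

for both values of $X$. At these nodes the replacement costs $O(N^{-c})$.

The exceptional set is determined by $G$ and $j$. By (4), the conditional expected number of particles on it is

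$$\lesssim\sum_{\ell\le t}\lambda^\ell\min\big(b^\ell,\ N^{1-c}(1+b^\ell/N)\big)\le N^{-c'}\rho^t .$$

Each of these particles costs $O(t^2)$, by Lemmas 1 and 5. Markov's inequality and a union bound over $j$ prove (15). ∎
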